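# From Pairing to Dependency: Exact Identifiability of Shared and Specific Latent Variables in Multi-Modal Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. (2024) study multi-modal time series in which a shared latent process drives the modality-specific ones. Their main theorem asserts subspace identifiability from paired modalities under conditional independence and a rank condition. We replace both assumptions by a necessary and sufficient one: the Fisher information about the previous specific state must be nondegenerate on a dense set. We then remove the pairing. Under a curvature condition and regular Fisher information, we determine all models that fit a single modality. They differ from the true model only by exchanging direct factors between the two blocks. Two tests, each at one point, rule out such exchanges. These tests also give identifiability when the modalities are only jointly invertible. Curvature is no extra restriction for additive noise whose independent components are neither Gaussian nor log-gamma, and it is generic for Gaussian noise. The subspace results require neither independence within blocks nor a sparsity penalty.

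## 1 Introduction

A common goal in multi-modal learning is to separate what the modalities share from what belongs to only one of them. Paired observations identify the shared part under weak assumptions [2–6]. The specific part is harder when it depends on the shared part, because a function of the shared variables can be mixed into it without affecting reconstruction.

Cai et al. [1] proposed using time to resolve this ambiguity. Their Theorem 1 assumes pairing, invertible mixing in every modality, conditional independence within each block, and linear independence of certain mixed derivatives. Later results for dependent latent variables use sparsity [7–9] or higher-order variability [9, 10, 12]. Appendix A1 discusses them and credits the ideas borrowed here.

Two questions remain. The first is which property of the dynamics decides identifiability. We will see that the rank condition of [1] is not necessary and, as worded, is not sufficient. The second is whether pairing is needed, since dependency already distinguishes a driving process from a driven one.

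Theorem 1 answers the first question with an exact criterion. For the second, Theorem 2 classifies all models that fit one modality when the specific transition is curved. Corollary 2.1 then identifies every block although no individual mixing function need be invertible. This partly addresses the limitation stated in [1].

## 2 Problem Setup

### 2.1 Data Generation Process of Multi-modal Time Series

There are $M$ modalities. The shared state $c_t\in\mathcal C$ and the specific states $s^m_t\in\mathcal S_m$ generate the observations
$$x_t^m=g_m(c_t,s_t^m).$$
The state spaces are connected smooth manifolds of positive dimensions $n_c$ and $n_m$, for example Euclidean spaces. Densities are relative to smooth positive volumes, and smooth means $C^\infty$.

A prime denotes the next time step. The state $z=(c,s^1,\dots,s^M)$ is a Markov chain with transition density
$$p(z'\mid z)=P(c'\mid c)\prod_{m=1}^M K_m(s'^m\mid s^m,c').\tag{1}$$
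This is the process implemented by the prior networks of [1], except that $P$ and $K_m$ need not factor over coordinates. It matters that $K_m$ does not take the past shared state $c$ as an argument. Otherwise $s^m+\mu(c)$ would be a valid specific state for every smooth $\mu$.

### 2.2 Problem Definition

An estimated model, marked by hats, has the same form and may have different latent dimensions. Unless stated otherwise, both models satisfy the following.

- **H1 (Smooth and Positive Density):** The initial density, $P$ and all $K_m$ are smooth and positive.
- **H2 (Invertible Mixing):** Each $g_m$ is a diffeomorphism onto the observation manifold $\mathcal X_m$, which is common to both models.

The models are *equivalent* if they give the same law to two consecutive observations $(x_1,x_2)$.

A block is *subspace identifiable* if, in every equivalent model, its estimate is the image of that block under a diffeomorphism. It is *component-wise identifiable* if this diffeomorphism always acts coordinatewise, up to a permutation.

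## 3 Theoretical Analysis

### 3.1 Informative and Curved Transitions

We drop the index $m$ when discussing one modality.

**Definition 1.** $K$ is *informative at $s$* if no nonzero $\xi\in T_s\mathcal S$ satisfies $\partial_\xi\log K(s'\mid s,c')=0$ for all $(s',c')$. Informativeness of $P$ at $c$ is defined in the same way.

This says that the Fisher information about $s$ in the next state is positive in every direction.

Let $\mathcal F$ be the linear span of the log-ratios
$$s\mapsto \log K(s'\mid s,c')-\log K(s''\mid s,c'),\qquad s',s''\in\mathcal S,\ c'\in\mathcal C.$$
The *critical Hessians* at $s$ are
$$\mathcal Q_s=\{\operatorname{Hess}_s f: f\in\mathcal F,\ d_sf=0\}.$$
As bilinear forms, they do not depend on coordinates.

**Definition 2.** $K$ is *curved at $s$* if no nonzero vector lies in the kernel of every form in $\mathcal Q_s$.

Failure of curvature on an open set forces an exponential family. Call a regular curve $s(\tau)$ an *exponential arc* if
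$$K(s'\mid s(\tau),c')=K(s'\mid s(0),c')\exp\{\tau T(s',c')-\Lambda(\tau,c')\}$$
for some functions $T,\Lambda$ and all $s',c'$. Lemma A2 shows that $K$ is curved on a dense set unless exponential arcs cover a nonempty open set.

### 3.2 Subspace Identifiability from Paired Modalities

**Theorem 1 (Exact Subspace Identification from Paired Modalities).** *Let $M\ge2$ and assume H1 and H2.*

1. *The shared block is subspace identifiable, and all latent dimensions are identifiable.*
2. *In every equivalent model, the predictive states $K_m(\cdot\mid s^m,\cdot)$ and $\hat K_m(\cdot\mid\hat s^m,\cdot)$ determine each other.*
3. *The block $s^m$ is subspace identifiable **if and only if** the following holds.*
   - **H3 (Informative Past):** *$K_m$ is informative on a dense subset of $\mathcal S_m$.*

**Proof Sketch:** Part 1 is the known multi-view argument [2–5]. It gives $\hat s=\psi_c(s)$. If $\psi_c$ varies with $c$, then moving $c$ at fixed $\hat s$ moves $s$ without changing its prediction, which H3 forbids. If H3 fails, a flow that preserves all predictions gives an entangled equivalent model. See Appendix A2.1.

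**Discussion of the Assumptions:** Assumption A4 of [1] concerns the matrix $\partial_{s'}\partial_s\log K$. If it is read as requiring this matrix to be nonsingular everywhere, it implies H3. As worded, it only asks that suitable past values exist for each current value. In the following examples, $\eta$ is standard Gaussian.

*Example 1 (A4 as worded is insufficient).* Take scalar blocks with $s'=F(s)+c'+\eta$, where $F$ is smooth, vanishes on $[-1,1]$, and has positive derivative elsewhere. The mixed derivative is $F'(s)$, so every past value with $|s|>1$ is suitable. Conditional independence is vacuous. But H3 fails, so $s$ is not identifiable.

The gap in the proof in [1] is that it discards the mixed derivative of $\log\hat K$ in the current shared and past specific states. For $s'=s+c'+\eta$, that derivative is $-1$ even when the estimate is exact.

*Example 2 (A4 is unnecessary).* Let $n_m\ge2$ and
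$$s_1'=\sum_{j=1}^{n_m}(c_1')^js_j+\eta_1,\qquad s_j'=c_1'+\eta_j\quad(j\ge2).$$
All rows of the mixed derivative matrix except the first vanish, so A4 fails under either reading. Yet $\partial_\xi\log K=\eta_1\sum_j(c_1')^j\xi_j$, so H3 holds.

### 3.3 Component-wise Identifiability of Modality-specific Latent Variables

Imposing conditional independence shrinks the class of estimated models. Under the usual variability condition [14, 15], there is an exact criterion for this class too.

**Corollary 1.1 (Exact Component-wise Identification).** *In Theorem 1, restrict both models to Euclidean state spaces and to transitions that factor over the coordinates of the next state. Fix a modality. Suppose that for each $(s',c')$ the vectors*
$$\big(\partial^2_{s_j'}\log K,\ \partial_{s_j'}\log K\big)_{j\le n_m}$$
*affinely span $\mathbb R^{2n_m}$ as $s$ varies. Then $s$ is component-wise identifiable if and only if there is no nonconstant smooth path $(\Phi_\tau)_{\tau\in\mathbb R}$ of coordinatewise diffeomorphisms with $\Phi_0=\mathrm{id}$ and*
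$$K(\cdot\mid\Phi_\tau(s),\cdot)=K(\cdot\mid s,\cdot)\quad\text{for all }s,\tau.\tag{2}$$
*In particular, H3 suffices.*

**Proof Sketch:** Variability makes each $\psi_c$ coordinatewise. Any remaining dependence on $c$ produces a path satisfying (2). See Appendix A2.2.

### 3.4 Subspace Identifiability from a Single Modality

Now let $M=1$. One ambiguity is unavoidable. Suppose that a process $a$ drives two conditionally independent processes $b$ and $u$, and that all three drive $v$. Then either $(a,b)$ or $(a,u)$ can serve as the shared block. The next definition is the general form of this situation.

**Definition 3.** An *exchange* consists of product decompositions $c=(a,b)\in\mathcal A\times\mathcal B$ and $s=(u,v)\in\mathcal U\times\mathcal V$, together with smooth positive functions such that
$$P=\alpha(a;a')\,\beta(b;a',b'),\qquad K=\gamma(u;a',u')\,\delta(v;a',b',u',v'),$$
$$\int\alpha\gamma\,da'du'=1,\qquad\int\beta\delta\,db'dv'=1.$$
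Densities are relative to product volumes. The factors are connected manifolds and may be points, but $\mathcal A\times\mathcal U$ and $\mathcal B\times\mathcal V$ must have positive dimension. The *exchanged model* has the same observations and
$$\hat c=(a,u),\qquad \hat s=(b,v),\qquad \hat P=\alpha\gamma,\qquad \hat K=\beta\delta .$$
The exchange is *trivial* if $\mathcal B$ and $\mathcal U$ are points.

**Theorem 2 (All Models of a Single Modality).** *Let $M=1$ and assume H1 and H2. Suppose that the true model also satisfies:*

- **H4 (Curvature):** *$K$ is curved on a dense set.*
- **H5 (Regular Information):** *$P$ is informative on a dense set, and the Fisher information of the family $z\mapsto p(\cdot\mid z)$ is locally bounded.*

*Then the equivalent models are exactly the exchanged models, up to separate diffeomorphisms of $\hat c$ and $\hat s$.*

*Hence both blocks are subspace identifiable **if and only if** every exchange is trivial. If $n_c$ is known, they are identifiable if and only if no exchange has $\dim\mathcal B=\dim\mathcal U>0$.*

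**Proof Sketch:** As a function of the past, the log transition is additive in $(c,s)$ and also in $(\hat c,\hat s)$. Curvature forces the estimated tangent splitting to preserve the shared directions. Both splittings are orthogonal for the Fisher information, so the specific directions are preserved too. We show that this produces a global product of four manifolds, and then factor the transition over it. See Appendix A3.2.

**Discussion of the Assumptions:** H4 implies H3 by Lemma A2. It cannot be weakened to H3, as the next example shows.

*Example 3.* Let $c'=c/4+\epsilon$ and $s'=s/2+c'+\eta$, with independent standard Gaussian noises. Put $\hat c=c+s$ and $\hat s=c-4s$. Then
$$\hat c'=\hat c/2+(2\epsilon+\eta),\qquad \hat s'=\hat s/4-2\hat c'+(\epsilon-2\eta).$$
The new noises are independent. Thus H3 and H5 hold, but an equivalent model mixes the blocks.

### 3.5 Subspace Identifiability under Jointly Invertible Mixing

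The next result gives a direct test. It also allows each modality to reveal only part of the shared state.

**Corollary 2.1 (Identification from Dependency).** *Let $M\ge1$ and assume H1. In place of H2, assume only that the joint map $(g_1,\dots,g_M)$ of each model is a diffeomorphism onto a common observation manifold. Suppose that the true model satisfies H5, and that each $K_m$ satisfies H4 and:*

- **H6 (Irreducibility):** *At some $s$, the only linear projections $E$ satisfying $Q(E\cdot,\cdot)=Q(\cdot,E\cdot)$ for all $Q\in\mathcal Q_s$ are $0$ and $I$.*
- **H7 (Dependency):** *At some $(s',c')$, the function $s\mapsto\partial_w\log K_m(s'\mid s,c')$ is nonconstant for every nonzero $w\in T_{c'}\mathcal C$.*

*Then $c,s^1,\dots,s^M$ are subspace identifiable among models with $\hat n_c=n_c$. If $M=1$, then $n_c$ is itself determined as the largest shared dimension of an equivalent model.*

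**Proof Sketch:** H6 forces each specific block to lie wholly on one side of the estimated splitting. If one lies on the shared side, H7 forces all of $c$ to lie there too, and that side becomes too large. See Appendix A3.3.

**Proposition 1 (Scope of the Assumptions).** *Let $s'=F(s,c')+\eta$ on Euclidean spaces of any positive dimensions, with $F$ smooth and $\eta$ independent of $(s,c')$.*

1. *Suppose that $\eta$ has independent components with smooth log-densities $\lambda_j$, none of which satisfies $\lambda_j'''=\kappa\lambda_j''$ for a constant $\kappa$. Then H4 is equivalent to H3. Consequently, under H1, H2 and H5, one modality identifies both blocks if and only if H3 holds and every exchange is trivial.*
2. *Suppose that $\eta$ is standard Gaussian. Then H4, H6 and H7 hold for a residual set of $F$ in the Fréchet space $C_b^\infty$ of smooth maps that are bounded with all their derivatives.*

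The differential equation in part 1 excludes only Gaussian variables and multiples of the logarithm of a gamma variable. These are the classical exponential location families [24]. The proof is in Appendix A3.4.

### 3.6 Relationships between Identifiability and Representation Learning

Theorem 1 shows that a specific variable is disentangled by its effect on the future. If some direction has no such effect throughout an open region, shared information can leak into it under a perfect fit.

Corollary 2.1 with $M=1$ applies separately to modalities that were never recorded together. Dependency is essential here, because two independent blocks can always be exchanged.

## 4 Conclusion

For process (1), dense informativeness is the exact condition for identifying a specific block from paired data. With curvature and regular information, one modality already determines the representation up to explicit exchanges of factors. Irreducibility and dependency remove these exchanges at the true shared dimension, even when the modalities are only jointly invertible.

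# Appendix

## A1 Related Works

### A1.1 Multi-modality Representation Learning

Identification of shared blocks is established in [2–6], so part 1 of Theorem 1 is not new. Lyu et al. [3] also treat private blocks under independence. Sun et al. [7] and Benhamza et al. [8] allow causal dependence and identify components through structural sparsity. These works give sufficient conditions, and they use several paired views.

### A1.2 Identifiability of Generative Model

IDOL [9] allows instantaneous dependence. It minimizes the number of edges in the estimated Markov network and requires $2n+e$ independent derivative vectors, for $n$ variables and $e$ edges. Yamada et al. [12] add variation from an auxiliary variable. MoRe [13] identifies layers up to permutation by a related derivative argument. Li, Zhang and Zheng [11] identify which coordinates influence the future, under span and minimality assumptions.

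The closest work to Theorem 2 is CHiLD [10]. It studies latent layers connected as in (1), exploits the same missing lagged edge, and allows observation noise. Its layer-separation theorem requires a full-rank system of derivatives of $\log p(z_{t-1},z_t\mid z_{t-2})$. For a first-order chain, every entry differentiated in both $z_t$ and $z_{t-2}$ vanishes. That condition, as stated, therefore does not cover (1). We know of no earlier exact criterion for the specific blocks of (1), or classification of its single-modality models.

Several tools below have earlier sources.

- Predictive equivalence is the idea behind causal states [21].
- With the past as parameter, (1) is a *cut* in the sense of Barndorff-Nielsen [20], and its Fisher orthogonality is classical.
- Block-diagonal Hessians are used for disentanglement in [14, 17, 18], and irreducibility conditions appear in [18, 19].
- The exponential exception is analogous to the quasi-Gaussian exception in [16].
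- Lemma A2 uses the relative nullity argument of [22].
- Passing from commuting decompositions to a common refinement follows the pattern of [23].

## A2 Proofs for Paired Modalities

**Lemma A1.** *Suppose that a family of smooth one-forms has a nonzero common kernel at every point of a nonempty open set. On a smaller nonempty open set, this kernel is a smooth subbundle of positive rank.*

*Proof.* Choose a point where the span of the forms has maximal dimension $r$, and choose $r$ forms that are independent there. They remain independent nearby. By maximality, they span all the other forms at each nearby point. ∎

### A2.1 Proof of Theorem 1

**Part 1.** The support of $x_1$ in $\prod_m\mathcal X_m$ is the closed set on which the shared coordinates of all $g_m^{-1}(x^m)$ agree. Equivalent models have the same support.

Let $\hat c_m(c,s^m)$ be the shared coordinate of $\hat g_m^{-1}(g_m(c,s^m))$. For $m\ne k$, equality of supports gives
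$$\hat c_m(c,s^m)=\hat c_k(c,s^k)\quad\text{for all }c,s^m,s^k.$$
The common value is therefore a smooth function $\phi(c)$. Interchanging the models gives a smooth inverse. Hence
$$\hat g_m^{-1}\circ g_m(c,s^m)=(\phi(c),\psi^m_c(s^m)),$$
where each $\psi_c^m$ is a diffeomorphism. In particular, the dimensions agree.

**Part 2.** The two latent transition densities agree after this change of variables. The equality holds everywhere, by H1.

Integrate it over all next specific states to obtain the identity for $P$. Integrate it over all but the $m$-th to obtain the identity for $PK_m$. Dividing and dropping $m$ gives
$$K(s'\mid s,c')=\hat K\big(\psi_{c'}(s')\mid\psi_c(s),\phi(c')\big)\,|\det D\psi_{c'}(s')|\tag{3}$$
for all $c,s,c',s'$. Thus the two predictive states differ by a fixed invertible change of the variables $(c',s')$.

**Part 3, sufficiency.** Take a smooth curve $c(\tau)$ and set
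$$s(\tau)=\psi_{c(\tau)}^{-1}\big(\psi_{c(0)}(s)\big).$$
By (3), $K(s'\mid s(\tau),c')$ is constant in $\tau$ for all $(s',c')$. If $K$ is informative at $s$, then $\dot s(0)=0$.

Differentiating $\psi_{c(\tau)}(s(\tau))=\psi_{c(0)}(s)$ now gives $\partial_c\psi_c(s)=0$. Under H3 this holds on a dense set, hence everywhere. Since $\mathcal C$ is connected, $\psi_c$ does not depend on $c$.

**Part 3, necessity.** This argument also applies when $M=1$. If H3 fails, apply Lemma A1 to the forms $d_s\log K(s'\mid s,c')$. We obtain a compactly supported smooth vector field $\xi\not\equiv0$ annihilated by all of them. Its flow $\Phi_\tau$ is complete and satisfies (2).

Choose a nonconstant smooth function $\rho:\mathcal C\to\mathbb R$. Keep the other modalities and define
$$\hat c=c,\qquad \hat s=\Phi_{\rho(c)}(s),\qquad \hat g(c,\hat s)=g\big(c,\Phi_{\rho(c)}^{-1}(\hat s)\big).$$
The observations are unchanged. Given the past and $c'$, the law of $\hat s'$ is
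$$(\Phi_{\rho(c')})_*K(\cdot\mid s,c')=(\Phi_{\rho(c')})_*K(\cdot\mid\hat s,c').$$
This is a smooth positive kernel depending only on $(\hat s,c')$. We have therefore constructed an equivalent model of the form (1). Since $\partial_c\hat s=\xi(\hat s)\,d\rho$ is not identically zero, $\hat s$ is not a function of $s$. ∎

### A2.2 Proof of Corollary 1.1

The first step is the argument of [14]. Fix $c'$ and put $y=\psi_{c'}^{-1}$. Write the difference of $\log K$ at two past states as $\sum_jq_j(s_j')$. By (3), the function $\sum_jq_j(y_j(\hat s'))$ is additive in the coordinates of $\hat s'$. For $k\ne l$, therefore,
$$\sum_j\big(q_j''\,\partial_ky_j\,\partial_ly_j+q_j'\,\partial_k\partial_ly_j\big)=0.$$
The spanning assumption gives $\partial_ky_j\,\partial_ly_j=0$. So the invertible Jacobian of $y$ has exactly one nonzero entry in each row and column. Its pattern is locally constant in $(c',\hat s')$, hence constant. All the maps $\psi_c$ are thus coordinatewise, up to one fixed permutation.

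If $\psi_c$ depends on $c$, take a line $c(\tau)$ along which it varies. By (3), $\Phi_\tau=\psi_{c(\tau)}^{-1}\circ\psi_{c(0)}$ is a path of the stated kind.

Conversely, given such a path, use the necessity construction above with $\rho(c)=c_1$. Coordinatewise maps preserve conditional independence, so the resulting model is admissible. Its specific block depends on $c$. Finally, H3 suffices because it makes $\psi_c$ independent of $c$ by Theorem 1. ∎

## A3 Proofs without Pairing

### A3.1 Two Lemmas

**Lemma A2.** *Assume H1 and consider the following statements.*

- *(a) Exponential arcs cover no nonempty open set.*
- *(b) H4 holds.*
- *(c) The differentials of $\mathcal F$ span $T_s^*\mathcal S$ on an open dense set.*
- *(d) H3 holds.*

*Then (a) ⇒ (b) ⇒ (c) ⇔ (d).*

*Proof.* Clearly (c) implies (d). The spanning set in (c) is always open. If it is not dense, Lemma A1 gives a nowhere zero field $\xi$ on some open set $O$, with $\xi f=0$ for all $f\in\mathcal F$.

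Along its flow lines, the densities $K(\cdot\mid s,c')$ are proportional, hence equal. So $K$ is nowhere informative on $O$, and $O$ is covered by exponential arcs with $T=0$. At a critical point of $f$ in $O$, we also have $\operatorname{Hess}f(e,\xi)=e(\xi f)=0$ for every $e$. So $K$ is nowhere curved on $O$. Thus each of (a), (b) and (d) implies (c).

It remains to prove that (a) implies (b). Assume (a), and suppose that $K$ is nowhere curved on some open set. By (c), we may shrink this set so that members $\theta_1,\dots,\theta_n$ of $\mathcal F$ are coordinates on it.

Subtracting a linear function of $\theta$ from $f\in\mathcal F$ makes any given point critical and leaves the coordinate Hessian unchanged. The common kernel of the critical Hessians is therefore
$$N_\theta=\bigcap_{f\in\mathcal F}\ker\nabla^2f(\theta)\ne0.$$
By Lemma A1, we may assume that $N$ is a smooth subbundle.

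Let $X,Y$ be sections of $N$ and let $e$ be a constant vector. Differentiating $\nabla^2f(X,Y)=0$ along $e$ gives $\nabla^3f(e,X,Y)=0$. Differentiating $\nabla^2f(Y,e)=0$ along $X$ then gives $\nabla^2f(\partial_XY,e)=0$. Hence $\partial_XY$ is a section of $N$.

It follows that $N$ is integrable and that its leaves have zero second fundamental form. They are thus open pieces of affine subspaces. On a straight segment in a leaf, every $f\in\mathcal F$ is affine. Fix $s''$ and apply this to the log-ratios that define $\mathcal F$: the segment is an exponential arc. These segments cover an open set, contradicting (a). ∎

For $M=1$, write $\ell(z;z')=\log p(z'\mid z)$. The Fisher information is
$$G_z(X,Y)=\int(X\ell)(Y\ell)\,p(z'\mid z)\,dz',$$
where $X$ and $Y$ act on the past state $z$.

**Lemma A3.** *Assume H1 and let $G$ be locally bounded. Then $G|_{T\mathcal C}$ depends only on $c$, and $T\mathcal C$ is $G$-orthogonal to $T\mathcal S$ at almost every $z$.*

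*Proof.* The restriction $G|_{T\mathcal C}$ is the Fisher information of $P$.

Fix $c$ and a relatively compact coordinate box $O\subset\mathcal S$. By Cauchy–Schwarz,
$$\int_O\iint P(c'\mid c)\,|\partial_{s_i}K|\,ds'\,dc'\,ds<\infty.$$
So for almost every $c'$, the function $\partial_{s_i}K$ is integrable on $O\times\mathcal S$. For a test function $\chi$ on $O$, Fubini's theorem and integration by parts give
$$\int_O\chi\int\partial_{s_i}K\,ds'\,ds=-\int_O\partial_{s_i}\chi\,ds=0.$$
Thus $\int\partial_{s_i}K\,ds'=0$ for almost every $(s,c')$. For almost every $s$, it follows that
$$G(\partial_{c_j},\partial_{s_i})=\int\partial_{c_j}P\int\partial_{s_i}K\,ds'\,dc'=0.\qquad∎$$

### A3.2 Proof of Theorem 2

An exchanged model has transition $\alpha\beta\gamma\delta=PK$, so it is equivalent to the true model.

Conversely, take any equivalent model. Use $\hat g^{-1}\circ g$ to regard $(\hat c,\hat s)$ as a second product structure on $\mathcal C\times\mathcal S$. By H1, everywhere,
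$$\begin{aligned}\ell(z;z')&=\log P(c'\mid c)+\log K(s'\mid s,c')\\&=\log\hat P(\hat c'\mid\hat c)+\log\hat K(\hat s'\mid\hat s,\hat c')+J(z'),\end{aligned}\tag{4}$$
where $J$ is a log Jacobian.

Every linear combination of the functions $\ell(\cdot;z')$ is therefore additive in both product structures. Up to constants, these combinations include $\mathcal F$ and its counterpart $\hat{\mathcal F}$. The two models also have the same Fisher information, so Lemma A3 applies to both.

Let $\Pi$ be the smooth field of projections onto $\ker d\hat s$ along $\ker d\hat c$.

**Step 1: $\Pi$ preserves $T\mathcal C$.** Let $K$ be curved at $s$, and take $f\in\mathcal F$ with $d_sf=0$. As a function on $\mathcal C\times\mathcal S$, it is critical at each $z=(c,s)$. Its Hessian there is $Q=0\oplus\operatorname{Hess}_sf$.

By additivity, $Q$ is also block diagonal in the estimated coordinates. Hence
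$$Q(\Pi X,Y)=Q(X,\Pi Y).\tag{5}$$
So $\Pi$ preserves $\ker Q$. By curvature, the intersection of these kernels is $T\mathcal C$. By H4 and continuity, $\Pi$ preserves $T\mathcal C$ everywhere.

**Step 2: $\Pi$ preserves $T\mathcal S$.** Let $\Omega$ be the set of $(c,s)$ such that $P$ is informative at $c$ and the differentials of $\mathcal F$ span at $s$. It is open and dense, by H5 and Lemma A2.

The form $G$ is positive definite on $\Omega$. Indeed, suppose that $X\ell=0$ for all $z'$. Then $X$ annihilates $\mathcal F$, so its specific component vanishes. Informativeness of $P$ makes its shared component vanish too.

By Lemma A3, at almost every point of $\Omega$ the projection $\Pi$ is self-adjoint and $T\mathcal S=(T\mathcal C)^\perp$. At these points, Step 1 shows that $\Pi$ preserves $T\mathcal S$. They form a dense set, so $\Pi=\Pi_C\oplus\Pi_S$ everywhere.

**Step 3: $\Pi_S$ depends only on $s$, and $\Pi_C$ only on $c$.** Write $f\in\mathcal F$ as $f_1(\hat c)+f_2(\hat s)$. The form $df_1=df\circ\Pi$ vanishes on $T\mathcal C$, so $f_1$ is a function of $s$ alone. Therefore $d_sf\circ\Pi_S(c,s)$ does not depend on $c$. The forms $d_sf$ span on a dense set, so $\Pi_S$ does not depend on $c$.

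Since $G>0$ on $\Omega$, the kernel $\hat K$ is informative on the dense set $\hat s(\Omega)$. By Lemma A2, there is an open dense set $\Omega'\subset\Omega$ on which
$$\ker d\hat s=\bigcap_{\hat f\in\hat{\mathcal F}}\ker d\hat f.$$
Write $\hat f=\hat f_1(c)+\hat f_2(s)$. On $\Omega'$,
$$\operatorname{im}\Pi_C=T\mathcal C\cap\ker d\hat s=\bigcap_{\hat f\in\hat{\mathcal F}}\ker d_c\hat f_1.$$
This subspace depends only on $c$. Almost everywhere on $\Omega'$, $\Pi_C$ is the orthogonal projection onto it for $G|_{T\mathcal C}$, which also depends only on $c$. Fubini's theorem and continuity give $\partial_s\Pi_C=0$ on each product box in $\Omega'$, hence everywhere. Since $\mathcal S$ is connected, $\Pi_C$ does not depend on $s$.

**Step 4: a global common refinement.** Both projections have constant rank, by connectedness. On $\mathcal C$, write $c\sim\tilde c$ if the two points are joined by a piecewise smooth path tangent to $\operatorname{im}\Pi_C$. Write $c\approx\tilde c$ for the same relation with $\ker\Pi_C$. Define both relations on $\mathcal S$ using $\Pi_S$.

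The fibers of $\hat s$ are connected and have tangent spaces $\operatorname{im}\Pi_C\oplus\operatorname{im}\Pi_S$. By Step 3, a path is tangent to these spaces exactly when its two components are tangent to the respective summands. Thus the fibers of $\hat s$ are exactly the products of $\sim$-classes. Likewise, the fibers of $\hat c$ are exactly the products of $\approx$-classes.

Each fiber of $\hat c$ meets each fiber of $\hat s$ in exactly one point. Hence, in both $\mathcal C$ and $\mathcal S$, each $\sim$-class meets each $\approx$-class in exactly one point.

Fix $z^o=(c^o,s^o)$. Let $\mathcal A,\mathcal U$ be the $\sim$-classes of $c^o,s^o$, and let $\mathcal B,\mathcal V$ be their $\approx$-classes. These are connected embedded submanifolds. For example, $\mathcal A$ is a level set of the constant-rank map $\hat s(\cdot,s^o)$.

Send $c$ to the unique $(a,b)\in\mathcal A\times\mathcal B$ with $a\approx c\sim b$, and send $s$ to $(u,v)$ in the same way. These maps are bijections. To check smoothness, let $z\diamond\tilde z$ be the point with estimated coordinates $(\hat c(z),\hat s(\tilde z))$. This operation is smooth, and
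$$(a,u)=z\diamond z^o,\qquad(b,v)=z^o\diamond z,\qquad z=(a,u)\diamond(b,v).$$
So both bijections are diffeomorphisms.

Moreover, $\hat c$ restricts to a diffeomorphism on the fiber $\mathcal A\times\mathcal U$, and $\hat s$ does so on $\mathcal B\times\mathcal V$. After these reparametrizations, $\hat c=(a,u)$ and $\hat s=(b,v)$.

**Step 5: the transition factors.** Use product volumes, so that $J=0$. Additivity in both product structures gives
$$\ell(z;z')=\ell(z^o;z')+\Delta_a+\Delta_b+\Delta_u+\Delta_v,$$
where each $\Delta$ is the change in $\ell$ when only the named past variable moves away from its base value.

By (4), $\Delta_a$ and $\Delta_b$ depend on $z'$ only through $(a',b')$. Also, $\Delta_a$ and $\Delta_u$ depend on $z'$ only through $(a',u')$. So $\Delta_a$ depends on $z'$ only through $a'$. Set
$$\alpha=e^{\Delta_a},\qquad\beta=P(c'\mid c^o)e^{\Delta_b},\qquad\gamma=\hat P(\hat c'\mid\hat c^o)e^{\Delta_u},$$
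$$\delta=\frac{p(z'\mid z^o)\,e^{\Delta_v}}{P(c'\mid c^o)\,\hat P(\hat c'\mid\hat c^o)}.$$
Equation (4) gives $P=\alpha\beta$, $\hat P=\alpha\gamma$ and $p=\alpha\beta\gamma\delta$. Hence $K=\gamma\delta$ and $\hat K=\beta\delta$. The normalizations in Definition 3 hold because $\hat P$ and $\hat K$ are densities. The estimated model is therefore an exchanged model.

An exchanged model recovers both blocks exactly when $\mathcal B$ and $\mathcal U$ are points. It has $\hat n_c=n_c$ exactly when $\dim\mathcal B=\dim\mathcal U$. This gives the two criteria. ∎

### A3.3 Proof of Corollary 2.1

Regard the joint observation as one modality, with $s=(s^1,\dots,s^M)$ and $K=\prod_mK_m$. Its space $\mathcal F$ contains each $\mathcal F_m$. So $K$ is curved wherever all the $K_m$ are curved, which is a dense set, and the preceding proof applies.

At such a point, the critical Hessians from the spaces $\mathcal F_k$ with $k\ne m$ have common kernel $T\mathcal S_m$ within $T\mathcal S$. By (5) and continuity, $\Pi_S$ preserves each $T\mathcal S_m$ everywhere. Its restriction has constant rank. By (5) and H6, that restriction is $0$ or $I$.

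Suppose it is $I$ for some $m$. For $X\in T\mathcal S_m$, equation (4) gives $X\log K_m=X\log\hat P$. This depends on $z'$ only through $\hat c'$, so
$$\partial_wX\log K_m=0\quad\text{for all }w\in\ker\Pi_C(c').$$
By H7 and connectedness of $\mathcal S_m$, this kernel is zero at one point, hence everywhere. Then $\hat n_c=\operatorname{rank}\Pi\ge n_c+n_m$. This is impossible if $\hat n_c=n_c$. It is also impossible if $M=1$, since the estimated specific block has positive dimension.

In both cases, therefore, $\Pi_S=0$ and $\hat n_c=\operatorname{rank}\Pi_C\le n_c$. When equality holds, the exchange is trivial. Thus $\hat c=\phi(c)$ and $\hat s=\psi(s)$ for diffeomorphisms $\phi,\psi$.

It remains to separate the specific blocks. Injectivity of the joint estimated map implies injectivity of each $\hat g_m(\hat c,\cdot)$. The identity
$$g_m(c,s^m)=\hat g_m(\phi(c),\psi_m(s))$$
then shows that $\psi_m$ depends only on $s^m$. Since the product map $\psi$ is a diffeomorphism, so is each $\psi_m$. ∎

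### A3.4 Proof of Proposition 1

**Part 1.** H4 implies H3 by Lemma A2. For the converse, take an exponential arc and put $\mu(\tau)=F_j(s(\tau),c')$. Applying $\partial_\tau^2\partial_{s_j'}$ to $\log K$ gives
$$\lambda_j'''(s_j'-\mu)\,\dot\mu^2=\lambda_j''(s_j'-\mu)\,\ddot\mu\quad\text{for all }s_j'\in\mathbb R.$$
The hypothesis on $\lambda_j$ forces $\dot\mu=0$ for every $j$ and $c'$. So $K$ is not informative at any point of the arc. Under H3, the arcs cover no nonempty open set, and Lemma A2 gives H4.

The final assertion follows from Theorem 2 and the necessity of H3 proved in Appendix A2.1.

**Part 2.** Let $n=\dim\mathcal S$. Up to constants, $\mathcal F$ is spanned by the functions $F_j(\cdot,c')$. We first give one map that passes the tests at $s=0$.

Let $Q_1=I$, let $Q_2=\operatorname{diag}(1,\dots,n)$, and let $Q_3$ be the all-ones matrix. Put
$$F_1^*=s_1+\sum_{i=1}^{n_c}c_i's_1^i+\sum_{k=1}^3(c_1')^{k+1}s^\top Q_ks,\qquad F_j^*=s_j\quad(j\ge2).$$
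By polynomial interpolation, fixed linear combinations of the functions $F_j^*(\cdot,le_1)$, $l=0,\dots,4$, give $s_1,\dots,s_n$ and the three quadratic forms. So each $Q_k$ is a critical Hessian at $0$, and $Q_1$ proves curvature there.

Suppose that a matrix $E$ satisfies $Q_kE=E^\top Q_k$ for all $k$. The first equation makes $E$ symmetric, the second makes it diagonal, and the third makes it scalar. This proves H6.

For H7, take $(s',c')=(0,0)$. The matrix
$$\Big[\partial_{c_i'}\log K(0\mid le_1,0)-\partial_{c_i'}\log K(0\mid0,0)\Big]_{i,l=1}^{n_c}\tag{6}$$
equals $-[l^{i+1}]_{i,l}$, which is nonsingular. This proves H7.

For a general $F$, form the same $n+3$ linear combinations $f_1,\dots,f_{n+3}$. Let $D$ have columns $\nabla f_1(0),\dots,\nabla f_n(0)$. The three functions
$$(\det D)f_{n+k}-(f_1,\dots,f_n)\operatorname{adj}(D)\nabla f_{n+k}(0),\qquad k=1,2,3,$$
are critical at $0$. Their Hessians $H_k$ at $0$ are polynomials in finitely many derivatives of $F$ at finitely many points. Consider these conditions:

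- $H_1$ is nonsingular.
- The linear system $H_kE=E^\top H_k$, $k=1,2,3$, has rank $n^2-1$.
- The matrix (6) is nonsingular.

They imply curvature at $0$, H6 and H7, respectively. Each is the nonvanishing of a polynomial in finitely many continuous linear functionals on $C_b^\infty$. For the rank condition, use the sum of the squared minors of order $n^2-1$.

None of these polynomials is zero, as is seen by multiplying $F^*$ by a cutoff equal to one near the evaluation points. Each therefore has a closed, nowhere dense zero set. Translating the construction to every rational point $s$ and intersecting the resulting open dense sets gives a residual set on which H4, H6 and H7 hold. ∎

## A4 Limitation

The results concern exact distributions of first-order processes with smooth, noiseless and at least jointly invertible mixing. They give no finite-sample guarantee. Theorem 1 is a complete criterion under H1 and H2. Theorem 2 is complete only under H4 and H5, and we have not classified the additional equivalent models, such as Example 3, that can arise without curvature.
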